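# Adaptive basket liquidation into a prescribed distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which distributions of proceeds can be obtained by adaptively liquidating a basket. The model has an infinite horizon, driftless Bachelier prices, and a strictly convex temporary impact cost that is homogeneous of degree $1+\alpha$. On a logarithmic scale, no strategy has a lower tail thinner than $\exp(-\theta|x|^{2+1/\alpha})$, where $\theta$ is explicit and sharp. We prove that every integrable distribution strictly on the feasible side of this threshold is delivered exactly by a unique cheapest strategy. This strategy maximizes expected utility for a concave utility function, which the distribution determines up to affine transformations. We also solve the liquidation problem for all non-affine, nondecreasing concave utility functions on the real line below the corresponding growth threshold, compute the minimal probability of ruin, and show that expected shortfall has no minimizer. Distributions and utility functions exactly at the threshold are not covered.

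Keywords: optimal basket liquidation, cost efficiency, revealed preference, convex duality, probability of ruin

JEL codes: C61, D81, G11, G12

## 1 Introduction

A client who hands a basket to an execution desk receives a random amount of money, and judges the desk by the distribution of this amount. In the model of Almgren and Chriss (2001), deterministic schedules produce Gaussian distributions, so the client chooses a point on a mean-variance frontier. Adaptive strategies can produce other shapes. We determine which shapes they can produce, what each shape costs, and which investor would choose it.

We work in the model of Schöneborn (2016): an infinite horizon, driftless Bachelier prices, and a strictly convex cross-asset impact cost of degree $1+\alpha$. His separation theorem concerns smooth utility functions with absolute risk aversion bounded away from zero and infinity. It shows that all such investors follow the mean-variance path, and that the basket affects their expected utility only through its mean-variance cost $Y$. Our findings are as follows.

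1. There is an explicit constant $\theta_Y$ such that no strategy has a lower tail thinner than $\exp(-\theta_Y|x|^{2+1/\alpha})$. Here tails are measured by the logarithm of the integrated distribution function.
2. Apart from the borderline case, this is the only restriction on the shape. Every integrable distribution with a strictly smaller tail constant is delivered exactly by a unique cheapest strategy. It may be skewed, heavy-tailed or discrete.
3. This strategy is optimal for a concave utility function, unique up to affine transformations.

The efficient frontier of adaptive liquidation thus has one point for every such shape, and the mean-variance frontier is its Gaussian part. A client can specify a distribution instead of a utility function. Conversely, the distribution of proceeds for one basket and one initial wealth reveals the whole utility function.

We find the utility function as the maximizer of a dual problem. The maximizer can have kinks, affine pieces and unbounded risk aversion, so we first solve the liquidation problem in this generality. Three steps carry the argument. A one-sided gradient bound and two barriers give compactness of the optimal feedback rules. A duality argument verifies solutions of the Hamilton-Jacobi-Bellman (HJB) equation without a transversality condition. Finally, optimal proceeds never lie inside an affine piece of the utility function, which upgrades second-order dominance of the target to equality in distribution.

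The price of a distribution was introduced by Dybvig (1988) for complete frictionless markets. It underlies the distribution builder of Sharpe, Goldstein, and Blythe (2000) and the recovery of utility functions by Monin (2014) and Bernard, Chen, and Vanduffel (2015). Jouini and Kallal (2001) allow for frictions on a finite state space. Bernard and Sturm (2026) show that in incomplete markets the target must in general be relaxed in convex order, and that only certain distributions can be rationalized. Guo, Langrené, Loeper, and Ning (2022) derive a dual problem for a prescribed terminal wealth, in the spirit of Tan and Touzi (2013), and solve it numerically. Carr and Sturm (2026) and Jin and Sturm (2026) sell an asset at a stopping time so as to reach a given distribution. We take the question and the general form of the dual problem from this literature, whose models have no speed-dependent price impact.

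Work on adaptive liquidation has treated one criterion at a time. Almgren and Lorenz (2007) and Lorenz and Almgren (2011) consider mean and variance. Schied and Schöneborn (2009) and Schöneborn (2016) consider bounded risk aversion, and our reduction to two state variables is taken from the latter. Min, Moallemi, and Maglaras (2022) compute the minimal expected shortfall for one asset with linear impact, but leave open whether their candidate strategy is admissible. We show that the infimum is not attained. To our knowledge, the efficient distributions have not previously been characterized in this model, even for one asset with linear impact.

Sections 2 and 3 describe the market and the investor's objective. Section 4 identifies the tail threshold and treats general utility functions. Section 5 contains the main theorems. The proofs are in Appendix A.

## 2 Market model

Let $B$ be an $n$-dimensional Brownian motion in a filtration satisfying the usual conditions. Let $\sigma$ be a nonsingular volatility matrix, and put $q(X):=X^\top\sigma\sigma^\top X$. The temporary impact cost $f:\mathbb R^n\to[0,\infty)$ is $C^1$. Away from the origin it is positive and $C^2$ with positive definite Hessian. For some $\alpha>0$ it satisfies $f(\lambda\xi)=\lambda^{1+\alpha}f(\xi)$ for all $\lambda\ge0$. We use the constants
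$$p:=\frac{\alpha}{1+\alpha},\qquad r:=1+\frac1p=2+\frac1\alpha,\qquad \kappa:=\frac1{1+p}.$$

Fix a basket $X_0\ne0$. A strategy is a progressively measurable process $\xi$ with $\int_0^tf(\xi_s)\,ds<\infty$ for all $t$. The portfolio and its value are
$$X_t=X_0-\int_0^t\xi_s\,ds,\qquad M_t=m+N_t-H_t,$$
where
$$N_t:=\int_0^tX_s^\top\sigma\,dB_s,\qquad H_t:=\int_0^tf(\xi_s)\,ds.$$
The initial wealth $m$ consists of cash and the face value of the basket, less the strategy-independent cost of a linear symmetric permanent impact.

Let $\bar v(X_0)$ be the infimum of $\int_0^\infty\big(f(\xi_t)+\frac12q(X_t)\big)dt$ over deterministic liquidations of $X_0$. We use the following known result.

**Theorem 2.1** (Schöneborn (2016), Theorem 4.1 and Appendix A.1). *The function $\bar v$ is $C^1$, positive away from zero, and positively homogeneous of degree $(3\alpha+1)/(\alpha+1)$. There is a continuous vector field $\bar a$ with*
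$$\nabla f(\bar a(X))=\nabla\bar v(X),\qquad f(\bar a(X))=\frac{q(X)}{2\alpha}.$$
*The optimal deterministic liquidation solves $\dot X=-\bar a(X)$.*

Euler's identity gives $\nabla\bar v\cdot\bar a=q/(2p)$. By strict convexity and homogeneity of $f$, for every $\beta>0$,
$$\beta\,\nabla\bar v(X)\cdot\xi\le f(\xi)+\tfrac12\beta^{1/p}q(X),\quad\text{with equality iff }\xi=\beta^{1/\alpha}\bar a(X).\tag{1}$$
We write $Y_t:=\bar v(X_t)$ and call $Y:=\bar v(X_0)$ the *size* of the basket.

## 3 Investor's liquidation objective

A strategy is *admissible* if $X_t\to0$ a.s. and $M^-$ is of class (D), that is, uniformly integrable over finite stopping times. The second condition excludes doubling strategies. Every strategy admitted by Schöneborn (2016) with finite expected cost is admissible. We use this larger class because our targets need only have a first moment.

For an admissible strategy, $N^-$ is also of class (D), so $N$ is a supermartingale on $[0,\infty]$. It follows that $H_\infty$ and the *proceeds* $M_\infty:=\lim_t M_t$ are integrable, and that
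$$\mathbb E[M_\infty+H_\infty-H_\tau\mid\mathcal F_\tau]\le M_\tau\tag{2}$$
for every stopping time $\tau$.

The strategy *delivers* the law of $M_\infty$. The *price* of a law $\mu$ with finite mean $\bar\mu$ is
$$\pi(\mu):=\inf\{m:\text{some admissible strategy delivers $\mu$ from initial wealth }m\}.$$
Translating $\mu$ by $c$ adds $c$ to its price. Hence $\pi(\mu)-\bar\mu$ depends only on the shape of $\mu$. It is the least expected implementation shortfall compatible with that shape.

Put $P_\mu(k):=\int(k-x)^+\mu(dx)$. We say that $\nu$ *dominates* $\mu$ if $P_\nu\le P_\mu$. This is second-order stochastic dominance: it holds if and only if $\int u\,d\nu\ge\int u\,d\mu$ for all concave nondecreasing $u$.

A *utility function* is a concave, nondecreasing, non-affine function $u:\mathbb R\to\mathbb R$. We regard $u''$ as a measure. The value function is
$$v(X_0,m):=\sup_{\xi\text{ admissible}}\mathbb E[u(M_\infty)].$$

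The lower tail of a law and the growth of a utility function are measured by
$$\theta(\mu):=\limsup_{k\to-\infty}\frac{\log(1/P_\mu(k))}{|k|^r},\qquad\theta(u):=\limsup_{x\to-\infty}\frac{\log|u(x)|}{|x|^r}.$$
Both numbers lie in $[0,\infty]$ and are translation invariant. We have $\theta(\mu)=0$ whenever the lower tail of $\mu$ is at least as heavy as that of some nondegenerate Gaussian law. Both numbers will be compared with
$$\theta_y:=\frac1r\Big(\frac\kappa y\Big)^{1/p}.$$

## 4 Attainable tails and general utility functions

Trading faster reduces risk but consumes wealth. The first theorem gives the exact limit that this places on safety.

**Theorem 4.1.** *For $m>0$,*
$$\inf_{\xi\text{ admissible}}\mathbb P\Big[\min_{0\le t\le\infty}M_t\le0\Big]=\Psi(Y,m):=\frac{\int_m^\infty e^{-\theta_Yx^r}dx}{\int_0^\infty e^{-\theta_Yx^r}dx}.$$

**Corollary 4.2.** *The supremum of $\theta(\nu)$ over all deliverable laws $\nu$ equals $\theta_Y$. In particular, $\pi(\mu)=\infty$ if $\theta(\mu)>\theta_Y$. Moreover, $v(X_0,m)=-\infty$ if $\theta(u)>\theta_Y$.*

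For linear impact, $r=3$ and $\theta_Y=4/(27Y^2)$. For square-root impact, $r=4$.

In the variables size $y$ and wealth $x$, the HJB equation is
$$w_y=-w_x^{1-p}(-w_{xx})^p,\qquad w(0,\cdot)=u.\tag{3}$$
A *solution on $(0,y_0)$* is a continuous function on $[0,y_0)\times\mathbb R$ that satisfies (3) and, for $y>0$, is $C^\infty$ with $w_x>0>w_{xx}$. Its *feedback function* is $b:=(-w_{xx}/w_x)^p$, so that
$$w_y=-bw_x,\qquad w_{xx}=-b^{1/p}w_x.\tag{4}$$
Cross-differentiating $(\log w_x)_x=-b^{1/p}$ and $(\log w_x)_y=b^r-b_x$ gives
$$b_y+(1+p)bb_x=p\,b^{-1/\alpha}b_{xx}.\tag{5}$$
This is Schöneborn's equation for the relative trading speed $\tilde a=b^{1/\alpha}$. For a positive function $b$, the *$b$-strategy* is
$$\xi_t=b(Y_t,M_t)^{1/\alpha}\,\bar a(X_t)$$
until $X$ reaches zero, and $\xi_t=0$ afterwards.

Let $y^*(u):=\kappa\,(r\theta(u))^{-p}\in[0,\infty]$, so that $y<y^*(u)$ means $\theta(u)<\theta_y$.

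**Theorem 4.3.** *Let $u$ be a utility function with $\theta(u)<\theta_Y$.*

*(a) Equation (3) has a unique solution $w$ on $(0,y^*(u))$, and $v(X_0,m)=w(Y,m)$. Its feedback function satisfies*
$$b_x\le\kappa/y.\tag{6}$$

*(b) If an optimal strategy exists, it is the $b$-strategy. The law $\nu$ that it delivers is concentrated on the support of $u''$ and satisfies $\theta(\nu)<\theta_Y$.*

*(c) An optimal strategy exists if $u'(-\infty)=\infty$ and $u'(+\infty)=0$.*

Inequality (6) limits how aggressive in-the-money any of these investors can be. It is Oleinik's one-sided estimate for the Burgers-type equation (5). The function $w_x^{1/p}$ solves Trudinger's equation, for which estimates of this Li–Yau type are known; see Esteban and Vázquez (1988) and Kotschwar and Ni (2009).

Some condition is needed in (c). For $\lambda\in(0,1)$, the expected shortfall of a law $\nu$ is $\min_k\{P_\nu(k)/\lambda-k\}$ (Rockafellar and Uryasev (2002)).

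**Corollary 4.4.** *For $\lambda\in(0,1)$, no admissible strategy minimizes the expected shortfall of the proceeds.*

Indeed, a minimizer would be optimal for $u(x)=-(k-x)^+$ for some $k$. By Theorem 4.3(b), its proceeds would equal $k$ almost surely, contradicting Corollary 4.2.

The conclusion also holds in the square-integrable class of Min, Moallemi, and Maglaras (2022), because that class has the same value for this $u$. Along the nearly optimal strategies of Proposition A.5, $M$ is a bounded supermartingale followed by a diffusion with Lipschitz coefficients, so $N$ and $H$ are square integrable.

## 5 Cheapest liquidation into a given distribution

The following theorem is our main result.

**Theorem 5.1.** *Let $\mu$ be a law with finite mean and $\theta(\mu)<\theta_Y$.*

*(a) We have $\bar\mu<\pi(\mu)<\infty$, and $\mu$ can be delivered from $m$ if and only if $m\ge\pi(\mu)$. From $m=\pi(\mu)$ it is delivered by exactly one admissible strategy $\xi^\mu$, up to null sets. No other admissible strategy started from $m\le\pi(\mu)$ delivers a law that dominates $\mu$.*

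*(b) There is a $\mu$-integrable utility function $u_\mu$ for which $\xi^\mu$ is optimal at initial wealth $\pi(\mu)$. It is unique up to increasing affine transformations. It satisfies $\theta(u_\mu)\le\theta(\mu)$, and $u_\mu''$ has the same support as $\mu$. In particular, $\xi^\mu$ is the $b$-strategy of $u_\mu$.*

*(c) Let $w^u$ denote the solution of (3) with initial value $u$. Then*
$$\pi(\mu)=\max_u\ w^u(Y,\cdot)^{-1}\Big(\int u\,d\mu\Big),\tag{7}$$
*where $u$ ranges over the $\mu$-integrable utility functions.*

The cheapest strategy is adapted to $B$, so it uses no external randomization. Its speed is a smooth function of size and wealth while the basket is nonempty, however irregular $\mu$ may be. For instance, any basket can be liquidated efficiently, from the right initial wealth, so that the proceeds have a given two-sided geometric law on the integers. The corresponding utility function is piecewise linear, with a kink at every integer.

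**Theorem 5.2.** *Fix $X_0\neq0$ and $m$. The map from a utility function to the law of its optimal proceeds induces a bijection between*

- *the utility functions with $\theta(u)<\theta_Y$ that admit an optimal strategy, modulo increasing affine transformations, and*
- *all laws with finite mean and $\theta(\mu)<\theta_Y$, modulo translations.*

Exponential utility functions have constant $b$ and correspond to the nondegenerate Gaussian laws. For a Gaussian law with variance $s^2$, equation (8) below gives
$$\pi(\mu)-\bar\mu=(1-p)\,Y\,(2pY/s^2)^\alpha,$$
which is the deterministic mean-variance frontier.

Theorem 5.1 also applies to investors who do not maximize expected utility.

**Corollary 5.3.** *Suppose that an investor ranks strategies by the law of the proceeds, and strictly prefers every upward translate of a law to the law itself. Suppose that she has an optimal strategy, and that its law $\mu$ satisfies $\theta(\mu)\ne\theta_Y$. Then this strategy is $\xi^\mu$, and it is the unique maximizer of expected utility for $u_\mu$.*

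Indeed, $\theta(\mu)<\theta_Y$ by Corollary 4.2. Also $m=\pi(\mu)$, because otherwise she could deliver an upward translate of $\mu$. No concavity, risk aversion or time consistency of her preferences is needed.

We make no claim about the case $\theta(\mu)=\theta_Y$, where our compactness argument fails. The infinite horizon and the homogeneity of $f$ are used throughout.

## A Proof of results

Subsection A.1 constructs feedback strategies and proves Theorem 4.1 and Corollary 4.2. Subsections A.2 and A.3 prove Theorem 4.3(a), and Subsection A.4 proves parts (b) and (c). Subsection A.5 proves the main theorems. The letter $C$ denotes finite constants that may change from line to line.

### A.1 Feedback strategies and the probability of ruin

Let $b$ be smooth and positive on $(0,Y]\times\mathbb R$. The *$b$-diffusion* is the maximal solution of
$$d\hat M_s=\sqrt{2p}\,b^{-1/(2\alpha)}\,dW_s-(1-p)b\,ds,\qquad\hat M_0=m,\quad s<Y,\tag{8}$$
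where $W$ is a scalar Brownian motion. Here and below, functions along the diffusion are evaluated at $(Y-s,\hat M_s)$. Let $\rho_j$ be the exit time of this pair from $(1/j,Y]\times(-j,j)$. Its generator is
$$\mathcal L^b=-\partial_y+p\,b^{-1/\alpha}\partial_{xx}-(1-p)b\,\partial_x.$$

**Lemma A.1.** *Suppose that, almost surely, the $b$-diffusion exists on $[0,Y)$, has a finite limit at $Y$, and satisfies $\int_0^Yb\,ds<\infty$. Then there is exactly one $b$-strategy. It is adapted to $B$, it satisfies $X_t\to0$, and $M_t=\hat M_{Y-Y_t}$ for a $b$-diffusion $\hat M$. It is admissible if $\hat M^-$ is of class (D).*

*Proof.* Along any integral curve of $-\bar a$ from $X_0$, we have $\frac d{dt}\bar v=-q/(2p)$ and equality in (1) with $\beta=1$. Such a curve therefore tends to zero and has mean-variance cost $Y$. By (1), no curve tending to zero costs less. Strict convexity of the cost shows that there is only one integral curve. Parametrize it by the value of $\bar v$ and call it $\gamma$; it is $C^1$ on $(0,Y]$.

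A $b$-strategy is thus characterized by $X_t=\gamma(Y_t)$ and
$$dY_t=-\frac{b^{1/\alpha}q(\gamma(Y_t))}{2p}\,dt,\qquad dM_t=\gamma(Y_t)^\top\sigma\,dB_t-\frac{b^{1/p}q(\gamma(Y_t))}{2\alpha}\,dt.$$
The coefficients are locally Lipschitz, so there is a unique maximal strong solution. In the clock $s=Y-Y_t$ it solves (8), by Lévy's theorem.

If this clock stopped short of $Y$, the state would remain in a compact subset of $(0,Y]\times\mathbb R$. The solution would then exist for all $t$, with $\dot Y_t$ bounded away from zero, which is impossible. Hence $Y_t$ decreases to zero in finite or infinite time. The total impact cost is $(1-p)\int_0^Yb\,ds$. $\square$

The same construction applies up to a stopping time, after which another feedback function may be used. We will often switch to the following *cautious strategies*, applied to the subsequent increments of $M$.

**Lemma A.2.** *Fix $0<y_0<y_1$. Every basket of size $y\le y_0$ has an admissible strategy from wealth $0$ whose proceeds $\Xi_y$ have a law depending only on $y$ and satisfy*
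$$\mathbb E\exp\big(\theta_{y_1}(\Xi_y^-)^r\big)\le C,\qquad\mathbb E\sup_tM_t^2\le Cy,$$
*with $C$ independent of $y$.*

*Proof.* Choose a smooth $\chi\ge\max(1,x^-)$ with $\chi(x)=-x$ for $x\le-2$ and $\chi(x)=1$ for $x\ge0$. Put
$$b(y,x):=\frac{\kappa\chi(x)}{y_1-y},\qquad\omega(y,x):=\theta_{y_1-y}\,\chi(x)^r.$$
For $y\le y_0$, equation (8) has uniformly Lipschitz coefficients. This gives the second bound and admissibility.

For $x\le-2$ we have $\omega_x=-b^{1/p}$ and $\omega_y=b^r$, so that
$$e^{-\omega}\mathcal L^be^\omega=-b^r+p\,b^r-b_x+(1-p)b^r=\frac{\kappa}{y_1-y}.$$
For $x\ge-2$ the left side is clearly bounded. Hence $e^{\omega-Cs}$ is a supermartingale along the diffusion, which gives the first bound. $\square$

Suppose that $w_x>0$ and that $w$ satisfies (4). For every strategy, Itô's formula gives
$$dw(Y_t,M_t)=w_x\,dN_t-w_x\big[f(\xi_t)+\tfrac12b^{1/p}q(X_t)-b\,\nabla\bar v(X_t)\cdot\xi_t\big]dt,\tag{9}$$
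and the bracket is nonnegative by (1). Similarly, for every positive function $\beta$, the weighted arithmetic-geometric mean inequality gives
$$\mathcal L^\beta w=w_x\big[b-p\,\beta^{-1/\alpha}b^{1/p}-(1-p)\beta\big]\le0,\qquad\mathcal L^bw=0.\tag{10}$$

*Proof of Theorem 4.1.* The function $g:=1-\Psi$ depends only on $x/y^\kappa$, and $-g_{xx}/g_x=(\kappa x/y)^{1/p}$. It therefore satisfies (4) on $x>0$ with $b=\kappa x/y$.

By (9), the process $g(Y_t+\varepsilon,M_t)$, stopped at ruin, is a bounded supermartingale. Hence
$$g(Y+\varepsilon,m)\ge\mathbb E\big[g(\varepsilon,M_\infty);\ \textstyle\min_{t\le\infty}M_t>0\big].$$
Letting $\varepsilon\downarrow0$ shows that ruin has probability at least $\Psi(Y,m)$. The same argument works conditionally at a stopping time.

Conversely, set aside an amount $\varepsilon<m$. Run the $b$-diffusion from $m-\varepsilon$ until the time $\zeta\le Y$ at which it reaches zero or the basket is empty. It is a positive local supermartingale. It therefore converges at $\zeta$, and $\int_0^\zeta(b+b^{-1/\alpha})\,ds<\infty$.

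The bounded martingale $g(Y-s,\hat M_s)$ tends to zero on $\{\zeta<Y\}$. Thus $\mathbb P[\zeta=Y]\ge g(Y,m-\varepsilon)$. On $\{\zeta=Y\}$, total wealth stays at least $\varepsilon$. On $\{\zeta<Y\}$, the elapsed calendar time $\int_0^\zeta2p\,b^{-1/\alpha}q^{-1}ds$ is finite, and we finish with a cautious strategy. The resulting strategy is admissible, and its probability of ruin is at most $\Psi(Y,m-\varepsilon)$. $\square$

*Proof of Corollary 4.2.* Let $\nu$ be delivered from $m$. Stopping when $M$ reaches $k-1$, and using (2) and Jensen's inequality, we obtain for $k<m$
$$P_\nu(k)\ge\mathbb P\big[\textstyle\min_tM_t\le k-1\big]\ge\Psi(Y,m-k+1).\tag{11}$$
Hence $\theta(\nu)\le\theta_Y$. Lemma A.2 with $y_1\downarrow Y$ shows that this bound is sharp.

Now let $u$ be a utility function, $\mu$ a law with finite mean, and $k\le a$. By concavity, $u'(k)(k-x)^+\le(u(a)-u(x))^+$, where $u'$ is the right derivative. Therefore
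$$u(a)-u(k)\le(a-k)u'(k)\le\frac{a-k}{P_\mu(k)}\int(u(a)-u)^+d\mu\tag{12}$$
whenever $P_\mu(k)>0$. Thus $\theta(u)\le\theta(\mu)$ if $u$ is $\mu$-integrable. Applied to deliverable laws, this proves the last assertion. $\square$

### A.2 Verification by duality

In this subsection, $u$ is a utility function, $w$ is any solution of (3) on $(0,y_0)$, and $Y<y_0$. By concavity and the bounds $w(Y,\cdot)\le w(y,\cdot)\le u$, we have for $0<y\le Y$
$$w_x(y,-R)\ge\frac{w(Y,0)-u(-R)}R,\qquad w_x(y,R)\le\frac{u(R)-w(Y,0)}R.$$
As $R\to\infty$, the right sides tend to $u'(-\infty)$ and $u'(+\infty)$. Since $u$ is not affine, there are $R$ and $c_1>c_2>0$ such that
$$w_x(y,-R)\ge c_1>c_2\ge w_x(y,R),\qquad0<y\le Y.\tag{13}$$

Write $z_s:=w_x(Y-s,\hat M_s)$ along the $b$-diffusion, and let $u^*(z):=\sup_x(u(x)-zx)$.

**Lemma A.3.** *The $b$-diffusion extends continuously to $[0,Y]$, and $\int_0^Y(b+b^{-1/\alpha})\,ds<\infty$ a.s. The process $z$ is a uniformly integrable martingale on $[0,Y]$, and*
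$$\mathbb E[u^*(z_Y)]\le w(Y,m)-z_0m+(1+p)\,\mathbb E\int_0^Yzb\,ds<\infty.\tag{14}$$

*Proof.* Differentiating (3) gives $\mathcal L^bw_x=\mathcal L^bw_y=0$. Hence $z$ and $zb=-w_y$ are positive local martingales, with
$$dz=-\sqrt{2p}\,z\,b^{r/2}\,dW.\tag{15}$$
Both have finite limits at the lifetime $\zeta:=\lim_j\rho_j\le Y$. The martingale part of $\hat M$ either converges at $\zeta$ or oscillates between $-\infty$ and $+\infty$. We distinguish two cases.

- If $z_\zeta>0$, then $b$ has a finite limit, so the drift converges. Oscillation would contradict (13) and the convergence of $z$.
- If $z_\zeta=0$, then eventually $\hat M>-R$ by (13). The martingale part is then bounded below, so it converges. This in turn forces $\int_0^\zeta b\,ds<\infty$.

In both cases the drift and the martingale part converge. Hence $\zeta=Y$, and the first assertion follows.

Next put
$$V_s:=w(Y-s,\hat M_s)-z_s\hat M_s=\sup_x\big(w(Y-s,x)-z_sx\big).$$
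By (8), (10) and (15), the drift of $V$ is $(1+p)zb$. Since $zb$ is a supermartingale,
$$\mathbb E[V_{\rho_j}]=V_0+(1+p)\,\mathbb E\int_0^{\rho_j}zb\,ds\le V_0+(1+p)Yz_0\,b(Y,m).$$
Moreover $V_s\ge G(z_s)$, where $G(z):=\sup_x(w(Y,x)-zx)$. The function $G$ is bounded below, and $G(z)/z\to\infty$ because $w(Y,\cdot)$ is finite everywhere. By de la Vallée Poussin's criterion, $(z_{\rho_j})$ is uniformly integrable.

Finally, $\liminf_jV_{\rho_j}\ge u^*(z_Y)$, so Fatou's lemma gives (14). $\square$

**Proposition A.4.** *Every admissible strategy satisfies $\mathbb E[u(M_\infty)]\le w(Y,m)$. More generally,*
$$\mathbb E[u(M_\infty)]\le\mathbb E[w(Y_\tau,M_\tau)]\tag{16}$$
*for every finite stopping time $\tau$ such that $(Y_\tau,M_\tau)$ takes values in a compact subset of $(0,y_0)\times\mathbb R$.*

*Proof.* We prove the first claim for bounded $\mathcal F_0$-measurable initial values with $\bar v(X_0)\ge Y$ and $M_0\le m$. To deduce (16), partition the compact set into small cells, apply this claim to the shifted strategy conditionally on each cell, and use the continuity of $w$.

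The idea is to run the process $z$ in a clock set by the given strategy. Let
$$S_t:=\Big(Y-\min_{t'\le t}Y_{t'}\Big)^+.$$
This process is absolutely continuous and increases from $0$ to $Y$. For a.e. $t$, either $\dot S_t=0$, or $X_t\neq0$ and $\dot S_t=\nabla\bar v(X_t)\cdot\xi_t$.

The martingale $\int\sqrt{\dot S/q(X)}\,dN$, with integrand zero where $\dot S=0$, has quadratic variation $S$. By the Dambis–Dubins–Schwarz theorem, it equals $W_{S_t}$ for a Brownian motion $W$ on $[0,Y)$. Let $\hat M$ be the $b$-diffusion driven by $W$, and put $Z_t:=z_{S_t}$. By (15), the drift of $ZM$ is
$$-Z\Big[f(\xi)+b^{r/2}\sqrt{2p\,\dot S\,q(X)}\Big],\qquad b=b(Y-S_t,\hat M_{S_t}).$$

We claim that the bracket is at least $(1+p)b\dot S$. This is clear if $\dot S=0$. Otherwise define $\beta$ by $2p\dot S=\beta^{1/\alpha}q(X)$. Then (1) gives $f(\xi)\ge(1-p)\beta\dot S$, so the bracket is at least
$$\dot S\big[(1-p)\beta+2p\,b^{r/2}\beta^{-1/(2\alpha)}\big].$$
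This convex function of $\beta$ is minimal at $\beta=b$, where it equals $(1+p)b\dot S$.

Let $\tau_j<\infty$ be the first time at which $S$ reaches $\rho_j$. Up to $\tau_j$, the process $Z$ is bounded. Hence $ZM+(1+p)\int_0^Szb\,ds$, stopped at $\tau_j$, is a local supermartingale whose negative part is of class (D). Therefore
$$\mathbb E[z_{\rho_j}M_{\tau_j}]\le z_0m-(1+p)\,\mathbb E\int_0^{\rho_j}zb\,ds.$$
By (2), the inequality $u(x)\le u^*(z)+zx$, and Jensen's inequality for $u$ and $u^*$,
$$\mathbb E[u(M_\infty)]\le\mathbb E[u(M_{\tau_j})]\le\mathbb E[u^*(z_Y)]+z_0m-(1+p)\,\mathbb E\int_0^{\rho_j}zb\,ds.$$
Let $j\to\infty$ and use (14). $\square$

**Proposition A.5.** *If $\theta(u)<\theta_Y$, then $v(X_0,m)=w(Y,m)$.*

*Proof.* Take cautious strategies with $y_1>Y$ and $\theta(u)<\theta_{y_1}$. For $K>|m|$, let $\eta_K$ be the first time at which $\hat M=K$. If $u'(-\infty)<\infty$, use instead the first time at which $|\hat M|=K$. In both cases, cap $\eta_K$ at $Y$.

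Up to $\eta_K$, the local martingale $w(Y-s,\hat M_s)$ is bounded above. By Fatou's lemma, for all stopping times $\rho\le\eta_K$,
$$\mathbb E[u(\hat M_\rho)]\ge\mathbb E[w(Y-\rho,\hat M_\rho)]\ge w(Y,m).$$
The stopped process $\hat M^-$ is of class (D). If $u'(-\infty)=\infty$, this follows from the last bound and de la Vallée Poussin's criterion. Otherwise the process is bounded.

Follow the $b$-strategy up to $\eta_K$ and a cautious strategy afterwards. This is admissible. The loss of utility after a switch at $K$ is at most $u(0)-u(-\Xi_y^-)$. After a switch at $-K$, it is at most $u'(-\infty)\Xi_y^-$. The expectations of these losses are bounded uniformly in $y\le Y$ and $K$. Hence
$$v(X_0,m)\ge w(Y,m)-C\,\mathbb P[\eta_K<Y].$$
The probability tends to zero as $K\to\infty$, because $\hat M$ is continuous on $[0,Y]$. The reverse inequality is Proposition A.4. $\square$

Every $y>0$ is the size of some basket, so solutions of (3) are unique below $y^*(u)$.

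### A.3 Existence and stability of smooth solutions

Call a utility function *elementary* if it is $C^\infty$, $u'>0$, and $-u''/u'$ is positive and equal to $1$ outside a compact set.

**Lemma A.6.** *For elementary $u$, equation (3) has a solution on $(0,\infty)$ that satisfies (6).*

*Proof.* Equation (5) with initial value $(-u''/u')^p$ has a classical solution that stays between the infimum and the supremum of its initial value. Its derivative $b_x$ is bounded on bounded $y$-intervals. This is Theorem V.8.1 of Ladyzhenskaya, Solonnikov, and Ural'ceva (1968), as applied in Proposition A.8 of Schöneborn (2016). Propositions A.10 and A.11 of that paper construct $w$ satisfying (4). Interior regularity makes both functions $C^\infty$ for $y>0$.

The function $g=b_x$ solves
$$g_y+(1+p)(g^2+bg_x)=(p\,b^{-1/\alpha}g_x)_x,$$
and so does $\kappa/(y+\varepsilon)$. Their difference is bounded and solves a linear parabolic equation with bounded coefficients. For small $\varepsilon$ it is nonpositive at $y=0$. The maximum principle gives (6). $\square$

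**Proposition A.7.** *Let $u_j$ and $u$ be utility functions with $u_j\to u$ pointwise and*
$$u_j(x)\ge-C\exp\big(\theta_{y_2}(x^-)^r\big)\quad\text{for all }j\text{ and }x.\tag{17}$$
*Let $w_j$ be solutions on $(0,y_2)$ with initial values $u_j$ that satisfy (6). Then a subsequence converges in $C^\infty_{\rm loc}((0,y_2)\times\mathbb R)$ to a solution with initial value $u$ that satisfies (6).*

*Proof.* Fix $0<y_0<y_1<y_2$. Lemma A.2 and Proposition A.4 give
$$\mathbb E[u_j(x+\Xi_y)]\le w_j(y,x)\le u_j(x),\qquad y\le y_0.\tag{18}$$
Hence $w_j$ is bounded on compact subsets of $[0,y_0]\times\mathbb R$, uniformly in $j$. By concavity, so is $\partial_xw_j$. The proof of (13) now gives $R,c_1,c_2$ that work for all $y\le y_0$ and all large $j$.

Fix a small $\delta>0$ and consider $y\in[\delta,y_0]$, where $\partial_xb_j\le\kappa/\delta$. All constants below are independent of $j$ and $y$.

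*Upper bound on $b_j$.* For $x\le-R$, the integral
$$\int_{x-1}^xb_j^{1/p}\,dx'=\log\frac{\partial_xw_j(y,x-1)}{\partial_xw_j(y,x)}$$
is bounded by a constant depending on $x$. This bounds $b_j$ at some point of $[x-1,x]$. By the one-sided estimate, it bounds $b_j$ on compact subsets of $[x,\infty)$.

*Lower bound on $b_j$.* By (13), $\int_{-R}^Rb_j^{1/p}dx\ge\log(c_1/c_2)$. Together with the one-sided estimate, this gives $\eta,\ell>0$ with the following property. For each $j$ and each $y'\in[\delta,y_0]$, we have $b_j(y',\cdot)>\eta$ on some interval $[x_1-\ell,x_1+\ell]\subset[-R-1,R]$.

We spread this positivity with two barriers $\psi$, each satisfying
$$\psi_y+(1+p)\psi\psi_x<p\,\psi^{-1/\alpha}\psi_{xx}\quad\text{where }\psi>0.\tag{19}$$
By (5), such a barrier cannot first touch the positive function $b_j$ from below at an interior point.

The first barrier is
$$\psi=\eta\,e^{-K(y-y')}\big(1-(x-x_1)^2/\ell^2\big)^2$$
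on $|x-x_1|\le\ell$ and $0\le y-y'\le1/K$. Its derivatives $\psi_x$ and $\psi_{xx}$ are bounded independently of $K$. Moreover, $\psi_{xx}<0$ only where $\psi\ge4\eta/(9e)$. Since $\psi_y=-K\psi$, inequality (19) holds for large $K$. With $h:=\min(1/K,\delta)$, we obtain $b_j(y,x_1)\ge\eta/e$ for $y\in[y',y'+h]$.

The second barrier is
$$\psi=\varepsilon\Big(\big(\Lambda(y-y')/h-|x-x_1|\big)^+\Big)^2,$$
used separately on each side of $x_1$ for $y\in[y',y'+h]$. Here $\Lambda>0$ is arbitrary. For $\varepsilon\le1$, the left side of (19) is at most $C\varepsilon$, while the right side is at least $2p\varepsilon(\varepsilon\Lambda^2)^{-1/\alpha}$. For small $\varepsilon$, we therefore have (19) and $\psi<\eta/e$. It follows that
$$b_j(y'+h,x)\ge\varepsilon\big((\Lambda-|x|-R-1)^+\big)^2.$$

*Passage to the limit.* Since $\delta$ and $\Lambda$ are arbitrary, equation (5) is locally uniformly parabolic with locally bounded coefficients, uniformly in $j$. The interior Hölder estimate of Krylov and Safonov and Schauder estimates bound all derivatives of $b_j$ locally. By (4) and (13), all derivatives of $w_j$ are locally bounded, and $\partial_xw_j$ is locally bounded away from zero.

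A diagonal argument with $y_0\uparrow y_2$ gives a smooth limit $w$ that satisfies (4), (6) and $w_x>0>w_{xx}$. Since $\theta_{y_2}<\theta_{y_1}$, dominated convergence in (18) yields
$$\mathbb E[u(x+\Xi_y)]\le w(y,x)\le u(x).$$
By Lemma A.2, the variables $u(x+\Xi_y)$ are uniformly integrable and tend to $u(x)$ in probability as $y\downarrow0$. Thus $w(y,\cdot)\uparrow u$, locally uniformly by Dini's theorem. $\square$

*Proof of Theorem 4.3(a).* Let $y_2<y^*(u)$. Mollify $\min(u',j)$ at scale $1/j$, add $e^{-x}/j$, and call the result $g_j$. Then $A_j:=-g_j'/g_j$ is smooth and positive. Take a smooth compactly supported cutoff $0\le\chi_j\le1$ that equals $1$ on $[-j,j]$.

Let $u_j$ be the elementary utility function with risk aversion $\chi_jA_j+1-\chi_j$, normalized by $u_j(0)=u(0)$ and $u_j'(0)=g_j(0)$. Then $u_j\to u$, and
$$u_j'(x)\le e^{|x|}\big(u'(x-1)+e^{|x|}\big)\quad\text{for }x\le0.$$
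Since $\theta(u)<\theta_{y_2}$, this gives (17). Lemma A.6 and Proposition A.7 provide a solution on $(0,y_2)$ that satisfies (6). By Proposition A.5, it is the value function. It is therefore unique, and the solutions for different $y_2$ agree. $\square$

By uniqueness, the whole sequence converges in Proposition A.7. We refer to this as *stability*.

### A.4 Optimal strategies and their distributions

In this subsection, $\theta(u)<\theta_Y$ and $w=w^u$.

**Lemma A.8.** *Almost surely, $\hat M_Y$ belongs to the support of $u''$.*

*Proof.* Let $u$ be affine with slope $c$ on an open interval $J$. It suffices to show that $\mathbb P[\hat M_Y\in J]=0$.

Suppose first that $c=0$. Then we may take $J=(x_0,\infty)$. For $\lambda>1$, the function $w(\lambda^{1+p}y,x_0+\lambda(x-x_0))$ solves (3) with initial value $u(x_0+\lambda(x-x_0))\le u(x)$. Since solutions are value functions, it is at most $w$. Differentiating at $\lambda=1$ gives $b\ge\kappa(x-x_0)/y$. On $\{\hat M_Y>x_0\}$ we would therefore have $\int_0^Yb\,ds=\infty$, contradicting Lemma A.3.

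Now let $c>0$, and take $[x_1-\ell,x_1+\ell]\subset J$. On this interval, for $y\le Y$, the function $D:=u-w\ge0$ satisfies $D(0,\cdot)=0$, $D_{xx}>0$ and $D_y\le C(D_{xx})^p$.

The function $h(x):=(\ell^2-(x-x_1)^2)^{-2\alpha}$ satisfies $0<h''\le Ch^{1/p}$. Hence $\psi:=K(y+\varepsilon)^{1+\alpha}h$ is a strict supersolution for a large $K$ independent of $\varepsilon$. It is infinite at the endpoints of the interval, so a first-contact argument gives $D\le\psi$. Thus, on every compact interval $I\subset J$,
$$0\le D\le Cy^{1+\alpha}.$$

On $J$ we have $\mathcal L^bD=-(1-p)cb$. Let $\eta_y$ be the first time from $Y-y$ onward at which $\hat M$ is outside the interior of $I$, capped at $Y$. Itô's formula and localization give
$$\mathbb E\Big[y^{-1-\alpha}\int_{Y-y}^{\eta_y}b\,ds\Big]\le C.$$
If $\hat M_Y$ is interior to $I$, then $\eta_y=Y$ for small $y$. By Hölder's inequality and Lemma A.3,
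$$y^{-1-\alpha}\int_{Y-y}^Yb\,ds\ge\Big(\int_{Y-y}^Yb^{-1/\alpha}ds\Big)^{-\alpha}\longrightarrow\infty\quad\text{as }y\downarrow0.$$
By Fatou's lemma, this event has probability zero. $\square$

**Lemma A.9.** *If the $b$-strategy is admissible and delivers $\nu$, then $\theta(\nu)<\theta_Y$.*

*Proof.* By translation, assume $m=0$. We have $w(Y,x)\ge\mathbb E[u(x+\Xi_Y)]\ge-Ce^{C|x|^r}$. By concavity, $w_x(y,x)\le Ce^{C|x|^r}$ for $y\le Y$.

Together with (13), this gives $\int_{-2d}^{-d}b^{1/p}dx\le Cd^r$ for large $d$. Hence $b\le Cd$ somewhere in $[-2d,-d]$. By (6), $b\le Cd$ on $[Y/2,Y]\times[-d,d]$. On this set, the variance rate of $\hat M$ is at least $cd^{-1/\alpha}$ for some $c>0$.

Fix $0<\delta<Y/2$, and write the martingale part of $\hat M$ as a time-changed Brownian motion. Suppose that this Brownian motion leaves $(-d,d)$ through $-d$ before time $c\delta d^{-1/\alpha}$. Since the drift of $\hat M$ is negative, $\hat M$ then reaches $-d$ by time $\delta$. For large $d$, this event has probability at least $\exp(-Cd^r/\delta)$, with $C$ independent of $\delta$.

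Take $d=K\delta/Y$ and apply the lower bound of Theorem 4.1 at the hitting time. Since $\Psi$ increases in the size,
$$\mathbb P\big[\textstyle\min_tM_t\le-K\big]\ge\exp(-C\delta^{r-1}K^r)\,\Psi\big(Y-\delta,K(1-\delta/Y)\big)$$
for large $K$. The first inequality in (11) now gives
$$\theta(\nu)\le C\delta^{r-1}+\theta_Y(1-\delta/Y).$$
As $r>2$, this is less than $\theta_Y$ for small $\delta$. $\square$

*Proof of Theorem 4.3(b).* Let $\xi$ be optimal, and fix $y_0\in(Y,y^*(u))$. Let $\tau_j$ be the minimum of $j$ and the exit time of $(Y_t,M_t)$ from $(1/j,y_0)\times(-j,j)$. By (16),
$$w(Y,m)\le\mathbb E[w(Y_{\tau_j},M_{\tau_j})].$$
Hence the bracket in (9) vanishes up to $\tau_j$. By the equality case in (1), $\xi$ is the $b$-strategy up to $\tau_j$. In particular $Y_t$ decreases there, so $\tau_j\uparrow T:=\inf\{t:X_t=0\}$.

Ceasing to trade at $T$ is admissible. By optimality and (2),
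$$\mathbb E[u(M_T)]\le\mathbb E[u(M_\infty)]\le\mathbb E\big[u\big(M_T-\mathbb E[H_\infty-H_T\mid\mathcal F_T]\big)\big].$$
By Lemma A.8, $u$ is almost surely strictly increasing on $(-\infty,M_T]$. Therefore $H_\infty=H_T$, and there is no trading after $T$. Lemmas A.8 and A.9 give the remaining claims. $\square$

*Proof of Theorem 4.3(c).* For stopping times $\rho\le\rho_j$ we have $\mathbb E[\hat M_\rho]\le m$ and $\mathbb E[u(\hat M_\rho)]\ge w(Y,m)$. The function $x-u(x)$ is bounded below. By Fatou's lemma,
$$\mathbb E[\hat M_\rho-u(\hat M_\rho)]\le m-w(Y,m)$$
for all stopping times $\rho\le Y$.

Since $x-u(x)$ is superlinear at $-\infty$, the process $\hat M^-$ is of class (D). Since $u(x)=o(x)$ at $+\infty$, the variables $\hat M_\rho^+$ are bounded in $L^1$ and the variables $u(\hat M_\rho)^+$ are uniformly integrable. Hence the $b$-strategy is admissible, and
$$\mathbb E[u(\hat M_Y)]\ge\limsup_j\mathbb E[u(\hat M_{\rho_j})]\ge w(Y,m).\qquad\square$$

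### A.5 Construction of the utility function

Let $\mu$ be as in Theorem 5.1. Choose $Y<y_1<y_2$ with $\theta(\mu)<\theta_{y_2}$, and use cautious strategies with parameter $y_1$.

Let $\mathcal U_\mu$ be the set of $\mu$-integrable utility functions. By (12), each $u\in\mathcal U_\mu$ has $\theta(u)\le\theta(\mu)$, so Theorem 4.3 applies. Define $m(u)$ and $m^*$ by
$$w^u(Y,m(u))=\int u\,d\mu,\qquad m^*:=\sup_{u\in\mathcal U_\mu}m(u).$$

**Lemma A.10.** *The numbers $m(u)$ are well defined, and $\bar\mu<m^*<\infty$.*

*Proof.* Let $\nu$ be the law of $\Xi_Y$. Since $\theta(\mu)<\theta_{y_1}$, we have $P_\nu\le P_\mu$ on some half-line $(-\infty,-K]$. For $k\ge-K$ and $m_1>0$,
$$P_\nu(k-m_1)\le P_\nu(-m_1/2)+(k-m_1/2)^+,\qquad P_\mu(k)\ge\max\{P_\mu(-K),\,k-\bar\mu\}.$$
As $P_\mu(-K)>0$, the law of $m_1+\Xi_Y$ dominates $\mu$ for large $m_1$. Hence $w^u(Y,m_1)\ge\int u\,d\mu$ for all $u\in\mathcal U_\mu$. The function $w^u(Y,\cdot)$ is continuous, strictly increasing and unbounded below. So $m(u)$ exists and is at most $m_1$.

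Suppose that $m^*\le\bar\mu$, and consider $u(x)=x-\varepsilon x^-$. Then $w^u(Y,\bar\mu)\ge\bar\mu-\varepsilon P_\mu(0)$. By (2), an $\varepsilon$-optimal strategy from $\bar\mu$ satisfies
$$\mathbb E[H_\infty]+\varepsilon\,\mathbb E[M_\infty^-]\le\varepsilon\,(P_\mu(0)+1).$$
As $\varepsilon\downarrow0$, we thus have $H_\infty\to0$ in probability, while $\mathbb E[N_\infty^-]$ stays bounded. By the maximal inequality for supermartingales, the variables $\sup_t|N_t|$ are tight. Hence so are the variables $\langle N\rangle_\infty$.

On the other hand, integrating (1) gives
$$\beta Y\le H_\infty+\tfrac12\beta^{1/p}\langle N\rangle_\infty$$
for every $\beta>0$. Thus $\langle N\rangle_\infty\ge Y\beta^{-1/\alpha}$ on $\{H_\infty\le\beta Y/2\}$. Since $\beta$ is arbitrary, $\langle N\rangle_\infty\to\infty$ in probability, a contradiction. $\square$

**Proposition A.11.** *There is a $u\in\mathcal U_\mu$ with $m(u)=m^*$.*

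*Proof.* Take $u_j\in\mathcal U_\mu$ with $m_j:=m(u_j)\to m^*$, and put $a:=\bar\mu+1$. By Jensen's inequality, $\int u_j\,d\mu\le u_j(\bar\mu)\le u_j(a)$. Equality throughout would force $u_j$ to equal its maximum $\mu$-a.e. This is impossible, since the support of $\mu$ is unbounded below. We may therefore normalize so that
$$u_j(a)=0,\qquad\int u_j\,d\mu=-1.$$

Then $u_j(\bar\mu)\ge-1$, so concavity gives $u_j(x)\le(x-a)^+$. Hence $\int u_j^-\,d\mu$ is bounded, and (12) gives (17). Along a subsequence, $u_j$ converges locally uniformly to a finite concave nondecreasing function $u$ with $u(a)=0$. By Fatou's lemma, $\int u\,d\mu\ge-1$.

We show that $u$ is not affine. Starting from wealth $0$, use the constant feedback $b\equiv\varepsilon$ until wealth reaches $-K$, and a cautious strategy afterwards. Call the proceeds $\Xi$. Before the switch, $\hat M$ is a Brownian motion with drift $-(1-p)\varepsilon$. Hence
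$$\mathbb E[\Xi]\ge-(1-p)\varepsilon Y-C\,\mathbb P[\text{switch}].$$
Choosing first $\varepsilon$ small and then $K$ large, we obtain $m^*+\mathbb E[\Xi]>\bar\mu$ by Lemma A.10.

By (17), Lemma A.2 and dominated convergence,
$$\mathbb E[u(m^*+\Xi)]=\lim_j\mathbb E[u_j(m_j+\Xi)]\le\lim_jw^{u_j}(Y,m_j)=-1\le\int u\,d\mu.$$
Suppose that $u(x)=c(x-a)$. The bound by $-1$ forces $c>0$. The outer inequality then gives $m^*+\mathbb E[\Xi]\le\bar\mu$, a contradiction.

Thus $u\in\mathcal U_\mu$. By stability, $w^u(Y,m^*)=-1\le\int u\,d\mu$. This means that $m(u)\ge m^*$. $\square$

**Proposition A.12.** *Let $u$ be as in Proposition A.11. Its $b$-strategy, started from $m^*$, is admissible and delivers $\mu$.*

*Proof.* We first show dominance. Fix $k$, and put $\phi(x):=-(k-x)^+$ and $u_\varepsilon:=u+\varepsilon\phi\in\mathcal U_\mu$. Write $w=w^u$ and $w_\varepsilon=w^{u_\varepsilon}$. Since $m(u_\varepsilon)\le m^*=m(u)$,
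$$w_\varepsilon(Y,m^*)\ge w(Y,m^*)-\varepsilon P_\mu(k).\tag{20}$$
Every admissible strategy from wealth $x$ has $\mathbb E[\phi(M_\infty)]\le\phi(x)$. Since solutions are value functions, $w_\varepsilon\le w+\varepsilon\phi$.

Let $\hat M^\varepsilon$ and $\hat M$ be the diffusions of $w_\varepsilon$ and $w$, started from $m^*$ and driven by the same $W$. Let $\rho_j^\varepsilon$ be the exit times of $\hat M^\varepsilon$. For a stopping time $\rho\le Y$, put $\eta:=\rho\wedge\rho_j\wedge\rho^\varepsilon_{j+1}$. By (10),
$$\begin{aligned}w_\varepsilon(Y,m^*)&=\mathbb E[w_\varepsilon(Y-\eta,\hat M^\varepsilon_\eta)]\\&\le\mathbb E[w(Y-\eta,\hat M^\varepsilon_\eta)]+\varepsilon\,\mathbb E[\phi(\hat M^\varepsilon_\eta)]\\&\le w(Y,m^*)+\varepsilon\,\mathbb E[\phi(\hat M^\varepsilon_\eta)].\end{aligned}$$
Together with (20), this gives $\mathbb E[(k-\hat M^\varepsilon_\eta)^+]\le P_\mu(k)$.

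By stability, the coefficients of $\hat M^\varepsilon$ converge to those of $\hat M$ in $C^1_{\rm loc}$ as $\varepsilon\downarrow0$. Hence $\hat M^\varepsilon_\eta\to\hat M_{\rho\wedge\rho_j}$ in probability. Applying Fatou's lemma first in $\varepsilon$ and then in $j$, we obtain
$$\mathbb E[(k-\hat M_\rho)^+]\le P_\mu(k)\qquad\text{for all $k$ and all stopping times }\rho\le Y.$$
Since $P_\mu(k)\to0$ as $k\to-\infty$, the process $\hat M^-$ is of class (D). The $b$-strategy is therefore admissible, and its law $\nu$ dominates $\mu$.

We now show that $\nu=\mu$. The function $\Delta:=P_\mu-P_\nu$ is nonnegative, continuous and bounded. By dominance and Proposition A.4,
$$\int u\,d\mu\le\int u\,d\nu\le w(Y,m^*)=\int u\,d\mu.$$
For a compact interval $I$, let $u_I(x):=-\int_I(k-x)^+\,|u''|(dk)$. Both $u_I$ and $u-u_I$ are concave and nondecreasing. Their integrals against $\nu-\mu$ are thus nonnegative, and they sum to zero. Hence $\int_I\Delta\,d|u''|=0$. It follows that $\Delta$ vanishes on the support of $u''$, which is nonempty.

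Let $J$ be a component of the complement of this support. By Lemma A.8, $\nu(J)=0$. Hence $P_\nu$ is affine on $J$, and $\Delta$ is convex there. Moreover, $\Delta$ is bounded and vanishes at the finite endpoints of $J$. Therefore $\Delta\le0$ on $J$, whether $J$ is bounded or a half-line. Thus $\Delta\equiv0$ and $\nu=\mu$. $\square$

*Proof of Theorem 5.1.* Let $u_\mu:=u$ be as in Proposition A.11, and let $\xi^\mu$ be the strategy of Proposition A.12. It is optimal for $u$, since $\int u\,d\mu=w(Y,m^*)$.

Suppose that an admissible strategy from $m$ delivers a law dominating $\mu$. Then
$$w(Y,m)\ge\mathbb E[u(M_\infty)]\ge\int u\,d\mu=w(Y,m^*),$$
so $m\ge m^*$. If $m=m^*$, the strategy is optimal for $u$, and it equals $\xi^\mu$ by Theorem 4.3(b). Hence $\pi(\mu)=m^*$. From $m>m^*$, we can deliver $\mu$ by holding the basket until $M$ falls to $m^*$ and then starting $\xi^\mu$. This proves (a) and (c).

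Suppose that $\xi^\mu$ is also optimal for $\tilde u\in\mathcal U_\mu$, with solution $\tilde w$ and feedback function $\tilde b$. By Theorem 4.3(b) and continuity, $b=\tilde b$ along the $b$-diffusion. Its coefficients are smooth and its volatility is positive. By the Stroock–Varadhan support theorem, applied locally, $\hat M_s$ has full support for every $s\in(0,Y)$. Hence $b=\tilde b$ on $(0,Y)\times\mathbb R$.

The second equation in (4) now gives $\tilde w=c(y)w+d(y)$ with $c>0$. The first gives $c'w+d'=0$, so $c$ and $d$ are constant. Letting $y\downarrow0$ yields $\tilde u=cu+d$.

It remains to compare the supports. By Lemma A.8, the support of $\mu$ lies in that of $u''$. Conversely, let $J$ be a component of the complement of the support of $\mu$. If $J$ is bounded, replace $u$ on $J$ by its chord. If $J=(x_0,\infty)$, replace it by the constant $u(x_0)$. The result is a utility function $\tilde u\le u$ that equals $u$ on the support of $\mu$. So $\xi^\mu$ is optimal for $\tilde u$ as well. By the uniqueness just shown, $u$ is affine on $J$. $\square$

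*Proof of Theorem 5.2.* Let $u$ have $\theta(u)<\theta_Y$ and an optimal strategy that delivers $\nu$. By Theorem 4.3(b), $\nu$ is uniquely determined and $\theta(\nu)<\theta_Y$. Since $w^u(Y,\cdot)$ is strictly increasing, $\nu$ cannot be delivered from less than $m$. Thus $\pi(\nu)=m$, the optimal strategy is $\xi^\nu$, and $u$ is an increasing affine transform of $u_\nu$.

Every translation class of laws with finite mean and $\theta(\mu)<\theta_Y$ contains exactly one law of price $m$. The map is therefore injective, and it is surjective by Theorem 5.1(b). $\square$
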